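# UNIFORM RECOVERY OVER UNIONS OF SUBSPACES BY NORM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted ℓ₁ minimization saves measurements by using prior information about individual entries. We show that norm minimization can use an arbitrary prior on supports or subspaces, with one matrix serving all signals at once.

For any prior $p$ on finitely many subspaces spanned by integer vectors, we construct a norm with the following property. With high probability, a single Gaussian matrix with $m$ rows stably recovers every signal in every subspace $V$ with $\dim V+\log(1/p(V))+\log H(V)\le m/400$. The height $H(V)$ equals one for coordinate subspaces.

For $N$ arbitrary real subspaces of dimension at most $k$, we construct a norm on their span that succeeds for every matrix with restricted isometry constant $\delta<1$ on sums of $O((k+\log N)/(1-\delta))$ of the subspaces. Hence $O((k+\log N)^2)$ Gaussian measurements suffice. For fixed $\delta$ and $k=O(\log N)$, this isometry order is worst-case optimal, up to a constant, among all convex regularizers. We do not claim that the norms can be evaluated efficiently.

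***Index Terms*—** weighted ℓ₁ minimization, union of subspaces, uniform recovery, restricted isometry, Gaussian width

## 1. INTRODUCTION

A structured vector $s\in\mathbb R^n$ is usually estimated from measurements $y=As+e$, with $\|e\|\le\varepsilon$, by solving

$$\min f(x)\quad\text{subject to}\quad\|Ax-y\|\le\varepsilon. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $\|\cdot\|$ is the Euclidean norm, and $f$ is a convex function that encodes what is known about $s$. Throughout, $f$ is chosen without knowledge of $A$.

Krishnaswamy, Oymak and Hassibi [1], building on [2, 3], compute the best weighted ℓ₁ norm when the fraction of non-zero entries in each of several blocks is known. They also propose a heuristic: an entry with sparsity fraction $\beta_i$ gets a squared weight proportional to $1+\log\frac{1-\beta_i}{\beta_i}$.

Our starting point is an interpretation of this rule. If the entries are non-zero independently with probabilities $\beta_i$, and $p(S)$ is the probability of the support $S$, then

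$$\sum_{i\in S}\Big(1+\log\frac{1-\beta_i}{\beta_i}\Big)=|S|+\log\frac1{p(S)}-\log\frac1{p(\emptyset)}. \tag{2}$$

So the squared length of the weights on $S$ is, up to an additive constant, the dimension of $S$ plus its code length. The right side makes sense for dependent entries too. It is then no longer additive, and a single weight vector cannot reproduce it. We will use a family of weight vectors instead.

**Contributions:** Non-convex decoders recover all signals in a union of $N$ subspaces of dimension $k$ from $O(k+\log N)$ random measurements [4, 5]. Guarantees for convex programs, such as [7, 8], depend on how the subspaces are positioned. We remove assumptions on angles and overlaps, and we do so for *uniform* recovery, where one matrix must work for a continuum of signals. Bounds for each fixed signal, as in [1], cannot be combined into such a statement by a union bound.

- Theorem 3.2 attains the non-convex measurement count, up to a constant, for every family of supports. The same holds for subspaces spanned by integer vectors whenever their logarithmic height is $O(k+\log N)$. The theorem adapts to any prior.
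- Theorem 3.3 is a deterministic restricted isometry theorem, in the manner of [10], for every finite union of real subspaces.
- Theorem 3.4 shows that, on some models, every convex regularizer needs restricted isometry of order $\Omega(\log N)$. Order two is enough for a non-convex decoder.

Section 2 defines the model and Section 3 states the theorems. Section 4 contains the proofs, and Section 5 gives comparisons and examples.

## 2. SIGNAL MODEL

**Definition 2.1 (Non-uniform union of subspaces)** *A model is a list of non-zero subspaces $V_1,\dots,V_N\subset\mathbb R^n$. We write $k_j=\dim V_j$, $P_j$ for the orthogonal projection onto $V_j$, and $\Sigma=\bigcup_jV_j$. A prior is a list of numbers $p_j>0$ with $\sum_jp_j\le1$.*

In the model of [1], the $V_j$ are the coordinate subspaces with a prescribed number of coordinates in each block.

**Definition 2.2 (Height and cost)** *A subspace $V$ is rational if it is spanned by integer vectors. Its height [22] is*

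$$H(V)=\min\sqrt{\det(B^TB)},$$

*the minimum being over integer matrices $B$ whose columns form a basis of $V$. The cost of a rational $V_j$ is*

$$c_j=k_j+\log(1/p_j)+\log H(V_j).$$

Logarithms are natural. We have $H(V)\ge1$, with equality for coordinate subspaces, so $c_j\ge1$. By Hadamard's inequality, $H(V)$ is at most the product of the lengths of the vectors in any integer basis.

**Definition 2.3 (Restricted isometry)** *A matrix $A$ satisfies $\mathrm{RIP}(q,\delta)$ if*

$$(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$$

*whenever $z$ lies in a sum of at most $q$ of the subspaces $V_j$. We call $q$ the order.*

We measure the distance from a union of subspaces $U$ as in [8]:

$$\|u\|_U=\inf\Big\{\sum_i\|u_i\|:\ u=\sum_iu_i,\ u_i\in U\Big\},\qquad \sigma_U(s)=\inf_{x\in U}\|s-x\|_U .$$

The infimum of the empty set is $+\infty$. Note that $\sigma_U(s)=0$ for $s\in U$.

## 3. MAIN THEOREMS

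Let $g$ be a standard Gaussian vector and $\gamma$ its law. The Gaussian width of a set $\mathcal S$ is $\omega(\mathcal S)=\mathbb E\sup_{h\in\mathcal S}\langle g,h\rangle$. We use Gordon's theorem [11] in the following form (see [12]).

**Theorem 3.1 (Escape through a mesh)** *Let $\mathcal S$ be a non-empty closed subset of the unit sphere, and let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. For $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\sqrt m\,\min_{h\in\mathcal S}\|Ah\|\ge\sqrt{m-1}-\omega(\mathcal S)-t.$$

We also use Gaussian concentration [21]. If $d$ is 1-Lipschitz, then

$$\mathbb E\,e^{\lambda(d(g)-\mathbb Ed(g))}\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R). \tag{3}$$

Consequently $d(g)$ has variance at most one, and it falls $t$ below its mean with probability at most $e^{-t^2/2}$. The expected maximum of $L$ such functions exceeds their largest mean by at most $\sqrt{2\log L}$.

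Our results are the next three theorems.

**Theorem 3.2 (Uniform Gaussian threshold)** *For every model with rational subspaces and every prior, there is a polyhedral norm $f$ with the following property. Let $m\ge400\min_jc_j$, let $U$ be the union of the $V_j$ with $c_j\le m/400$, and let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. With probability at least $1-e^{-m/50}$, simultaneously for all $s,y,\varepsilon$ with $\|y-As\|\le\varepsilon$, every solution $x^*$ of (1) satisfies*

$$\|x^*-s\|\le\max\{6\,\sigma_U(s),\ 8\varepsilon\}. \tag{4}$$

*In particular, all $s\in U$ are recovered exactly when $\varepsilon=0$.*

*If the $V_j$ are coordinate subspaces, then $f(x)=\max_w\sum_iw_i|x_i|$, where $w$ ranges over finitely many non-negative integer weight vectors.*

The norm does not depend on $m$. By rotation invariance, (4) also holds for subspaces that are rational in some other common orthonormal basis, with heights computed in that basis.

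**Theorem 3.3 (Recovery under restricted isometry)** *Let $V_1,\dots,V_N$ be arbitrary real subspaces of dimension at most $k$ that span $\mathbb R^n$. There is a norm $f$, depending only on these subspaces, with the following property. Suppose that $0\le\delta<1$ and that $A$ satisfies $\mathrm{RIP}(q,\delta)$ with*

$$q\ge\frac{1000\,(k+\log N)}{1-\delta}.$$

*Then, whenever $\|y-As\|\le\varepsilon$, every solution $x^*$ of (1) satisfies*

$$\|x^*-s\|\le\frac{15\,\sigma_\Sigma(s)+3\varepsilon}{\sqrt{1-\delta}}. \tag{5}$$

If the subspaces do not span $\mathbb R^n$, the theorem applies within their span. There are at most $N^q$ sums in Definition 2.3, each of dimension at most $qk$. The standard union bound [5] therefore shows that a Gaussian matrix with $O((k+\log N)^2)$ rows meets the hypothesis with $\delta=1/2$, with high probability.

**Theorem 3.4 (Logarithmic order is necessary)** *For all integers $D,k\ge1$, there are $N=2^D$ subspaces of dimension $k$, spanning a space $\mathbb R^n$, with the following property. For every convex $f:\mathbb R^n\to\mathbb R$ there are a matrix $A$ and a signal $s\in\Sigma$ such that:*

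*i) $A$ satisfies $\mathrm{RIP}(q,16q/D)$ for every $q$;*

*ii) for $y=As$ and $\varepsilon=0$, the signal $s$ is not the unique solution of (1).*

Thus order $(\delta/16)\log_2N$ with constant $\delta$ does not suffice for any convex regularizer on this model. For fixed $\delta\in(0,1)$ and $k=O(\log N)$, Theorems 3.3 and 3.4 match up to a constant factor.

## 4. ANALYSIS OF THE RECOVERY THRESHOLD

Sections 4.1 and 4.2 prove Theorem 3.2. The dual unit ball will be the convex hull of a set of integer vectors. These vectors have few distinct projections on each $V_j$, which reduces the continuum of signals to finitely many cases. Sections 4.3 and 4.4 prove Theorem 3.3, and Section 4.5 proves Theorem 3.4.

### 4.1. Choosing the weight vectors

Round each $g_i$ independently to one of the two nearest integers, without bias. This gives $Z\in\mathbb Z^n$ with

$$\mathbb P(Z_i=t\mid g)=(1-|g_i-t|)_+,\qquad t\in\mathbb Z.$$

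The law $\nu$ of $Z$ is a product measure, invariant under sign changes of the coordinates. Hoeffding's lemma [21] gives

$$\mathbb E\big[e^{\langle u,Z-g\rangle}\mid g\big]\le e^{\|u\|^2/8},\qquad\text{and hence}\qquad\mathbb E\,e^{\langle u,Z\rangle}\le e^{5\|u\|^2/8}. \tag{6}$$

**Lemma 4.1** *Let $L_j=\{a\in P_j\mathbb Z^n:\|a\|\le3\sqrt{c_j}\}$. Then*

$$\mathbb P(P_jZ\notin L_j)\le p_j/4\qquad\text{and}\qquad|L_j|\le p_je^{9c_j}/4.$$

*Proof.* Drop the index $j$, and let $g'$ be an independent standard Gaussian vector. By (6),

$$\mathbb E\,e^{\|PZ\|^2/5}=\mathbb E\,e^{\sqrt{2/5}\,\langle Pg',Z\rangle}\le\mathbb E\,e^{\|Pg'\|^2/4}=2^{k/2}.$$

Markov's inequality gives

$$\mathbb P(\|PZ\|^2>9c)\le2^{k/2}e^{-9c/5}\le p\,(\sqrt2\,e^{-9/5})^k\le p/4.$$

For the second claim, let $B$ attain the height $H$ of $V$. If $a=Pz$ with $z\in\mathbb Z^n$, then $B^Ta=B^Tz\in\mathbb Z^k$. So $P\mathbb Z^n$ is a subgroup of the lattice $\{a\in V:B^Ta\in\mathbb Z^k\}$, which has covolume $1/H$. It spans $V$, so it is a lattice whose Voronoi cells have volume at least $1/H$.

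Round any $v\in V$ to $z\in\mathbb Z^n$ without bias, as above. Then

$$\mathbb E\|Pz-v\|^2\le\tfrac14\sum_i\|Pe_i\|^2=k/4.$$

Thus every Voronoi cell lies within distance $\sqrt k/2$ of its center, and the cells centered in $L$ lie in the ball of radius $\frac72\sqrt c$. Comparison with the Gaussian integral shows that a $k$-dimensional ball of radius $R$ has volume at most $(2\pi)^{k/2}e^{R^2/2}$. Therefore

$$|L|\le He^ke^{49c/8}=p\,e^{57c/8}\le p\,e^{9c}/4.\qquad\square$$

For $\mathcal W\subset\mathbb Z^n$, a *$j$-fiber* of $\mathcal W$ is a non-empty set of the form $\{z\in\mathcal W:P_jz=a\}$. We now discard the fibers of small measure, as one discards vertices of small degree from a dense graph.

**Lemma 4.2** *There is a finite set $\mathcal W=-\mathcal W\subset\mathbb Z^n$ that spans $\mathbb R^n$ and satisfies, for every $j$:*

*i) $P_j\mathcal W\subset L_j$;*

*ii) every $j$-fiber $F$ of $\mathcal W$ has $\nu(F)\ge e^{-9c_j}$.*

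*For coordinate subspaces, $\mathcal W$ is invariant under all sign changes.*

*Proof.* Start with the integer vectors $z$ such that $\|z\|_\infty\le R$ and $P_jz\in L_j$ for all $j$. By Lemma 4.1, this finite set has measure at least $0.7$ when $R$ is large.

In each round, delete simultaneously all fibers of the current set that violate ii). The process stops after finitely many rounds, at a set $\mathcal W$ satisfying i) and ii). A pair $(j,a)$ causes a deletion at most once, because no vector with $P_jz=a$ remains afterwards. The total measure lost is therefore at most

$$\sum_j|L_j|\,e^{-9c_j}\le1/4,$$

and so $\nu(\mathcal W)\ge0.45$.

Each $Z_i$ takes any given value with probability at most $(2\pi)^{-1/2}<0.4$. Conditioning on all but one suitable coordinate shows that every hyperplane has measure less than $0.4$. Hence $\mathcal W$ spans $\mathbb R^n$.

Finally, the construction respects every sign change that preserves each $V_j$. This includes $z\mapsto-z$ always, and all sign changes in the coordinate case. $\square$

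Our norm is

$$f(x)=\max_{z\in\mathcal W}\langle z,x\rangle. \tag{7}$$

In the coordinate case it equals $\max_{z\in\mathcal W}\sum_i|z_i||x_i|$. Property i) then says that $\sum_{i\in S}z_i^2\le9(|S|+\log(1/p(S)))$, which is the counterpart of (2).

### 4.2. Upper bound on the Gaussian width

For a finite non-empty $F\subset\mathbb Z^n$, let $d_F(v)$ be the distance from $v$ to the convex hull of $F$. The next lemma is a simple relative of Talagrand's convex distance inequality [14].

**Lemma 4.3** $\ \mathbb E\,d_F(g)\le\sqrt{\tfrac52\log(1/\nu(F))}$.

*Proof.* Fix $g$ and $\lambda\ge0$. If $d_F(g)>0$, there is a unit vector $u$ with $\langle u,z-g\rangle\ge d_F(g)$ for all $z\in F$. By (6),

$$\mathbb P(Z\in F\mid g)\le e^{-\lambda d_F(g)+\lambda^2/8}.$$

This holds trivially if $d_F(g)=0$. Put $\mu=\mathbb E\,d_F(g)$ and average over $g$. By (3), $\nu(F)\le e^{-\lambda\mu+5\lambda^2/8}$. Now take $\lambda=4\mu/5$. $\square$

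*Proof of Theorem 3.2.* Put $M=m/400$. Let $\mathcal F$ consist of all $j$-fibers of $\mathcal W$ with $c_j\le M$. Lemma 4.1 gives $|\mathcal F|\le e^{9M}$. By Lemmas 4.2 and 4.3 and by (3),

$$\mathbb E\max_{F\in\mathcal F}d_F(g)\le\sqrt{45M/2}+\sqrt{18M}\le9\sqrt M.$$

Define the closed set

$$\mathcal S=\bigcup_{F\in\mathcal F}\big\{h:\ \|h\|=1,\ \langle z,h\rangle\le\sqrt M\text{ for all }z\in F\big\}.$$

Suppose $h$ belongs to the set indexed by $F$, and let $v$ be the point of $\operatorname{conv}F$ nearest to $g$. Then

$$\langle g,h\rangle=\langle g-v,h\rangle+\langle v,h\rangle\le d_F(g)+\sqrt M.$$

Hence $\omega(\mathcal S)\le10\sqrt M=\sqrt m/2$. Apply Theorem 3.1 with $t=\sqrt m/5$, noting that $m\ge400$. With probability at least $1-e^{-m/50}$,

$$\|Ah\|\ge1/4\quad\text{for all }h\in\mathcal S. \tag{8}$$

The rest of the proof is deterministic. Assume (8), put $h=x^*-s$, and suppose that $\|h\|>6\sigma_U(s)$. Choose $j$ with $c_j\le M$ and $x_0\in V_j$ such that $6\|s-x_0\|_U<\|h\|$.

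Let $F$ be the $j$-fiber containing a maximizer in (7) at $x_0$. Since $\langle z,x_0\rangle$ depends only on $P_jz$, *every* $z\in F$ satisfies $\langle z,x_0\rangle=f(x_0)$. The signal $s$ is feasible, so $f(x^*)\le f(s)$. Thus for $z\in F$,

$$\langle z,h\rangle=\langle z,x^*\rangle-f(x_0)+\langle z,x_0-s\rangle\le2f(s-x_0).$$

By Lemma 4.2 i), $f(u)\le3\sqrt M\|u\|$ for $u\in U$, and hence $f\le3\sqrt M\,\|\cdot\|_U$ everywhere. It follows that $\langle z,h\rangle\le\sqrt M\|h\|$ for all $z\in F$. So $h/\|h\|\in\mathcal S$, and (8) gives $\|h\|\le4\|Ah\|\le8\varepsilon$. $\square$

### 4.3. A norm for arbitrary subspaces

For an irrational subspace, $P_j\mathbb Z^n$ is not discrete. We replace the deletion process by a variational problem. In this section and the next, $M=k+\log N$. We write $\gamma_j$ and $\gamma_j^\perp$ for the standard Gaussian measures on $V_j$ and $V_j^\perp$.

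**Lemma 4.4** *There is a symmetric convex body $C\subset\mathbb R^n$ such that $\|P_jv\|\le3\sqrt M$ for all $v\in C$ and all $j$, and such that the following holds. For each non-zero $x\in V_j$ there is an $a\in P_jC$ with*

$$\langle a,x\rangle=\max_{v\in C}\langle v,x\rangle\qquad\text{and}\qquad\gamma_j^\perp\{b\in V_j^\perp:a+b\in C\}\ge\frac1{2N}.$$

*Proof.* Let

$$C_0=\{v:\ \|v\|\le R,\ \|P_jv\|\le3\sqrt M\text{ for all }j\}.$$

We have $\mathbb P(\|P_jg\|>3\sqrt M)\le2^{k/2}e^{-9M/4}\le0.15/N$, so $\gamma(C_0)>3/4$ for large $R$. Among non-empty symmetric compact convex subsets of $C_0$, let $C$ maximize

$$\Psi(C)=\gamma(C)-\frac1{2N}\sum_j\gamma_j(P_jC).$$

A maximizer exists by Blaschke's selection theorem, because the Gaussian measure of a compact convex set is continuous in the Hausdorff metric. Since $\Psi(C)\ge\Psi(C_0)>0$, the set $C$ has non-empty interior.

Fix a non-zero $x\in V_j$. Put $\tau=\max_{v\in C}\langle v,x\rangle>0$ and $\rho(a)=\gamma_j^\perp\{b:a+b\in C\}$. For $0<t<\tau$, the set

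$$E_t=\{a\in P_jC:|\langle a,x\rangle|>\tau-t\}$$

has positive $\gamma_j$-measure.

Intersect $C$ with the slab $|\langle v,x\rangle|\le\tau-t$. This lowers $\gamma(C)$ by $\int_{E_t}\rho\,d\gamma_j$, removes $E_t$ from $P_jC$, and enlarges no other projection. Maximality gives

$$\int_{E_t}\rho\,d\gamma_j\ge\frac{\gamma_j(E_t)}{2N}.$$

So some $a_t\in E_t$ has $\rho(a_t)\ge1/(2N)$. By symmetry we may assume $\langle a_t,x\rangle>\tau-t$. Since $C$ is closed, Fatou's lemma shows that $\rho$ is upper semicontinuous. Any limit point of $a_t$ as $t\to0$ is therefore the required $a$. $\square$

Define

$$f_1(x)=\max_{v\in C}\langle v,x\rangle+\sqrt M\,\|x\|.$$

Let $f$ be the norm whose unit ball is the convex hull of the compact set $\{u\in\Sigma:f_1(u)\le1\}$. This passage to an atomic norm follows [8, 9]. We have $f\ge f_1$, with equality on $\Sigma$. Consequently

$$\sqrt M\,\|u\|\le f(u)\le4\sqrt M\,\|u\|_\Sigma\qquad(u\in\mathbb R^n). \tag{9}$$

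For non-zero $x\in\Sigma$, let $T(x)$ be the convex cone generated by the vectors $u-x$ with $u\in\Sigma$ and $f(u)\le f(x)$. By the definition of $f$, this cone contains $z-x$ for every $z\in\mathbb R^n$ with $f(z)\le f(x)$.

**Lemma 4.5** *For every non-zero $x\in\Sigma$,*

$$\mathbb E\Big(\sup_{h\in T(x),\ \|h\|\le1}\langle g,h\rangle\Big)^2\le20M.$$

*Proof.* Let $x\in V_j$ and take $a$ from Lemma 4.4. Put

$$K=\{b\in V_j^\perp:a+b\in C\},\qquad a'=a+\sqrt M\,x/\|x\|.$$

Every $v\in a'+K$ satisfies $\langle v,x\rangle=f(x)$ and $\langle v,u\rangle\le f(u)$ for all $u$. So $\langle v,h\rangle\le0$ on $T(x)$, and the supremum is at most $\|g-v\|$. Its square is therefore at most

$$\|P_jg-a'\|^2+\operatorname{dist}(g-P_jg,K)^2.$$

Since $\|a'\|\le4\sqrt M$, the first term has mean at most $k+16M$. The distance in the second term vanishes with probability at least $1/(2N)$. By (3), it has mean at most $\sqrt{2\log(2N)}$ and variance at most one. The total is at most $k+16M+2\log(2N)+1\le20M$. $\square$

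### 4.4. From Gaussian width to restricted isometry

Lemma 4.5 concerns one signal at a time. The next lemma converts it into a deterministic statement: a cone of small width is controlled by sparse combinations of its generators, however ill-conditioned those generators are.

**Lemma 4.6** *Let $T$ be the convex cone generated by $u_1,\dots,u_L$, and let $\Pi$ be the Euclidean projection onto $T$. Suppose that $\mathbb E\|\Pi g\|^2\le\Delta$, where $\Delta>0$. Let $0<\theta<1$, and let $r\ge6\Delta/\theta$ be an integer. Let $Q$ be the convex hull of the vectors of length at most one that lie in the span of at most $r$ generators. Then*

$$(1-\theta)h\in Q\qquad\text{for all }h\in T\text{ with }\|h\|\le1.$$

*Proof.* The support function of $\{h\in T:\|h\|\le1\}$ is $v\mapsto\|\Pi v\|$. Let $\phi$ be the support function of the compact convex set $Q$. It suffices to show that $\phi(v)\ge(1-\theta)\|\Pi v\|$ for every $v$. This is clear if $\Pi v=0$. Otherwise, scale $v$ so that

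$$\ell:=\|\Pi v\|=2\sqrt\Delta/\theta.$$

Put $h=\Pi(v+g)$ and $\xi=\|\Pi g\|$. A support function is subadditive and convex, so

$$\|h\|\le\ell+\xi,\qquad\mathbb E\|h\|\ge\ell.$$

Since $h$ is a projection onto the cone $T$, we also have

$$\langle g,h\rangle\le\xi\|h\|,\qquad\|h\|^2=\langle v+g,h\rangle.$$

Let $J$ be the dimension of the smallest face of $T$ containing $h$. By Carathéodory's theorem, $h$ is a combination of at most $J$ generators. Almost everywhere, the derivative of $\Pi$ is the orthogonal projection onto the span of that face, so its divergence is $J$. Gaussian integration by parts, as in [15], gives

$$\mathbb EJ=\mathbb E\langle g,h\rangle\le\mathbb E\,\xi(\ell+\xi)\le\ell\sqrt\Delta+\Delta\le r/2.$$

Hence $\alpha:=\mathbb P(J\le r)\ge1/2$.

When $J\le r$, we have $\langle v,h\rangle\le\phi(v)\|h\|$, and therefore $\|h\|\le\phi(v)+\xi$. When $J>r$, we use $\|h\|\le\ell+\xi$. Taking expectations,

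$$\ell\le\alpha\,\phi(v)+(1-\alpha)\ell+\sqrt\Delta.$$

Thus $\ell-\phi(v)\le2\sqrt\Delta=\theta\ell$. $\square$

*Proof of Theorem 3.3.* Use the norm $f$ of Section 4.3. Set

$$\Delta=20M,\qquad\theta=\frac{1-\delta}4,\qquad r=\Big\lceil\frac{480M}{1-\delta}\Big\rceil.$$

Then $2(r+1)\le q$.

**Step 1: a lower bound on all the cones.** Let $x\in V_j$ be non-zero, and let $h\in T(x)$ be a unit vector. It lies in a cone generated by finitely many of the vectors $u-x$. By Lemma 4.5, we may apply Lemma 4.6 to that cone.

The span of any $r$ generators lies in a sum of at most $r+1$ of the subspaces, one of which is $V_j$. Hence $(1-\theta)h$ is a convex combination of vectors $z_i$ of length at most one, each lying in such a sum.

Any two of them lie in a common sum of at most $q$ subspaces. The compression of $A^TA-I$ to that sum has operator norm at most $\delta$, so $|\langle(A^TA-I)z_i,z_{i'}\rangle|\le\delta$. By bilinearity, and since $(1-\theta)^2\ge(1+\delta)/2$,

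$$\|Ah\|^2\ge1-\frac{\delta}{(1-\theta)^2}\ge\frac{1-\delta}{1+\delta}\ge\frac{1-\delta}2. \tag{10}$$

**Step 2: stability.** Take a non-zero $x_0\in\Sigma$, put $\eta=\|s-x_0\|_\Sigma$, and let

$$x_1=\Big(1+\frac{4\sqrt M\,\eta}{f(x_0)}\Big)x_0.$$

By (9), $f(x^*)\le f(s)\le f(x_1)$ and $\|x_1-x_0\|\le4\eta$. Thus $x^*-x_1\in T(x_1)$ and $\|s-x_1\|_\Sigma\le5\eta$. The latter implies

$$\|s-x_1\|\le5\eta,\qquad\|A(s-x_1)\|\le5\sqrt2\,\eta.$$

Since $\|A(x^*-s)\|\le2\varepsilon$, inequality (10) yields

$$\|x^*-s\|\le5\eta+\sqrt{\frac2{1-\delta}}\,\big(2\varepsilon+5\sqrt2\,\eta\big)\le\frac{15\eta+3\varepsilon}{\sqrt{1-\delta}}.$$

The non-zero points are dense in $\Sigma$, so taking the infimum over $x_0$ proves (5). $\square$

### 4.5. Lower bound on the order

*Proof of Theorem 3.4.* First let $k=1$. Take orthonormal vectors $e_u$ indexed by the non-empty binary words $u$ of length at most $D$. For $b\in\{0,1\}^D$, let $b|i$ be its prefix of length $i$, and put

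$$x_b=\sum_{i=1}^D2^{-i}e_{b|i},\qquad V_b=\operatorname{span}(x_b).$$

The ambient space is the span of the $x_b$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ below refer to the coordinates $e_u$.

Given $f$, choose $b$ maximizing $f(x_b)$, and set $s=x_b$. Let $b^t$ be $b$ with its $t$-th letter flipped, and define

$$h=\sum_{t=1}^D2^t(x_{b^t}-x_b)=\sum_{1\le t\le i\le D}2^{t-i}\big(e_{b^t|i}-e_{b|i}\big).$$

The words $b^t|i$ with $t\le i$ are distinct, and none is a prefix of $b$. The entry of $h$ at $b|i$ lies in $[-2,-1]$, and its entry at $b^t|t$ is $1$. Hence $\|h\|_\infty\le2$ and $\|h\|^2\ge2D$.

Let $A$ be the orthogonal projection onto $h^\perp$. The point $s+h/\sum_t2^t$ is a convex combination of the $x_{b^t}$. It differs from $s$, has the same measurements, and has no larger value of $f$. This proves ii).

For i), let $z=\sum_{b'\in I}\alpha_{b'}x_{b'}$ with $|I|\le q$. Let $I(u)$ be the set of words in $I$ that begin with $u$. The entry of $z$ at $u$ is

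$$2^{-|u|}\sum_{b'\in I(u)}\alpha_{b'}.$$

Any two of the sets $I(u)$ are nested or disjoint, so at most $2q-1$ distinct non-empty sets occur. Words with the same non-empty $I(u)$ have different lengths. The absolute values of their entries therefore sum to at most twice the largest of them. Cauchy–Schwarz gives $\|z\|_1\le2\sqrt{2q}\,\|z\|$. Thus

$$0\le\|z\|^2-\|Az\|^2=\frac{\langle z,h\rangle^2}{\|h\|^2}\le\frac{16q}{D}\|z\|^2.$$

For $k>1$, add a common orthogonal $(k-1)$-dimensional space to every $V_b$, and let $A$ act as the identity on it. The argument is unchanged. $\square$

## 5. RESULTS

**Comparison with previous work:** The analyses in [1, 3] give sharp constants for a fixed signal in the block model. Theorem 3.2 gives up those constants in exchange for uniformity and arbitrary dependence between entries. Bounding a width by the distance to a set of subgradients is the method of [2, 12, 13].

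The quantity $|S|+\log(1/p(S))$ is the coding complexity of Huang, Zhang and Metaxas [6], who use it with non-convex and greedy estimators. Obozinski and Bach [18] define norms through constraints on the length of a dual vector on each support. The ingredients added here are integrality and the removal of small fibers. The first bounds the number of cases, and the second makes every case good.

The count $O(k+\log N)$ cannot be improved in general. For $N$ orthogonal coordinate subspaces, a guarantee of the form (4), by any decoder, forces $\|A(x-x')\|\ge\|x-x'\|/8$ on the model. This gives $m\ge k$. Since most columns of $A$ have bounded length, packing gives $m=\Omega(\log N)$ as well.

Rao, Recht and Nowak [7] treat a fixed signal in a union of subspaces, with a bound involving condition numbers of the arrangement. Traonmilin, Gribonval and Vaiter [8, 9] study the restricted isometry constant that a regularizer tolerates on $\Sigma-\Sigma$, which is order two in our terms, and they seek the best regularizer for a given model. Theorem 3.4 shows that the best constant can be $O(1/\log N)$. Theorem 3.3 shows that any fixed $\delta<1$ is tolerated at order $O(k+\log N)$.

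Lemma 4.6 is related to Maurey's approximation lemma [16] and to the sparse decomposition of Cai and Zhang [17]. Those results control sparsity through the sizes of coefficients. Here it is controlled by the width of the cone, which allows arbitrary cancellation between generators.

### 5.1. Examples and Conclusion

In each example the prior is uniform, and the guarantee holds for all signals of the model simultaneously.

**Dependent supports.** Any $N$ supports of size at most $k$ are recovered once $m\ge400(k+\log N)$. A binary tree has at most $4^k$ rooted subtrees with $k$ nodes, so $O(k)$ measurements suffice for tree sparsity.

**Piecewise constant signals.** Signals with $k$ constant pieces lie in at most $(en/k)^k$ subspaces. The indicators of the pieces form an orthogonal integer basis, so $H\le(n/k)^{k/2}$. Hence $O(k\log(en/k))$ measurements suffice. Total variation minimization needs on the order of $\sqrt{nk}$ or more [19].

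**Coherent dictionaries.** Suppose a dictionary has $d$ non-zero integer columns of length at most $L$. Every span of $k$ columns has height at most $L^k$. All combinations of $k$ columns are therefore recovered, as signals, from $O(k\log(eLd/k))$ measurements, with no incoherence assumption. For an arbitrary real dictionary, Theorem 3.3 applies once $A$ has isometry constant $1/2$ on combinations of $O(k^2\log(ed/k))$ columns. Unlike the ℓ₁-analysis guarantee of [20], neither statement requires sparse analysis coefficients.

Two questions remain open. First, we do not know whether the height can be removed from Theorem 3.2. For arbitrary real subspaces, our Gaussian bound is quadratic in $k+\log N$. Second, the norms may have exponentially large descriptions, and we do not know which priors admit an efficiently computable norm with the same guarantee.
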